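\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Sharp thresholds for sparse adversarial attacks in\\ consensus-based multi-agent reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that refuses every consensus update is known to impose its objective on a network running a consensus-based actor-critic algorithm. We determine how rarely it may misbehave and still succeed. On doubly stochastic networks, it can capture the critics exactly when the gaps between its attacks, measured in critic step sizes, tend to zero. For capturing the policy with messages of subexponential size, the exact condition is the same with actor step sizes, which is far weaker. With actor steps $1/t$, falsifying slightly more than $\log T$ of the first $T$ messages is enough. The critics then estimate the team's value correctly at almost all times, while the policy serves the adversary.
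\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL) with private rewards, agents must communicate to learn what is good for the team. In the actor-critic algorithm of Zhang et al.\ \cite[Algorithm~2]{zhang}, each agent fits a value function and a reward model to its own data and averages the parameters with its neighbors. It improves its policy on a slower timescale.

Averaging is easy to abuse. A single node can dictate the outcome of consensus-based optimization \cite{sundaram}. Figura, Kosaraju, and Gupta \cite{figura} established the counterpart for MARL. If one agent omits the consensus step in every round, then all critics converge to that agent's temporal-difference (TD) fixed point, and the actors are driven by its reward.

Later work has mostly concerned defenses. Robust aggregation confines the iterates to a neighborhood of the desired limit \cite{wu,figura2}. Exact evaluation is impossible against Byzantine agents \cite{hairi}, but possible on redundant graphs when only links are corrupted \cite{lee}. Finite-time bounds are known for linear recursions with row-stochastic weights \cite{lin}. Intermittent attacks have been studied for consensus with trust observations \cite{aydin}, and the timing of sparse interventions has been studied in federated reinforcement learning \cite{zheng}. To our knowledge, it has not been determined how often an agent must deviate to obtain the conclusions of \cite{figura}.

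In this paper, we answer that question. Let $\alpha_t$ and $\beta_t$ be the critic and actor step sizes. Our adversary follows the protocol except at times $\tau_1<\tau_2<\cdots$, when it falsifies its message. For a class of networks that contains the doubly stochastic ones and those of \cite{figura}, we prove that the thresholds are
\[
\sum_{\tau_k\le t<\tau_{k+1}}\alpha_t\to0\quad\text{for the critics},\qquad
\sum_{\tau_k\le t<\tau_{k+1}}\beta_t\to0\quad\text{for the policy}.
\]
The first condition is necessary for messages of any size. The second is necessary for messages of size $\exp(o(\alpha_t/\beta_t))$, and this restriction is sharp. For $\alpha_t\sim t^{-2/3}$ and $\beta_t\sim 1/t$, the $T$ deviations used in \cite{figura} drop to $T^{1/3}$ for the critics and to $\log T$ for the policy, each multiplied by a factor that must diverge but may do so arbitrarily slowly. We also show that the policy can be captured while the critics are almost always correct. Networks that are doubly stochastic only in the mean are covered at a small extra cost.

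The attack uses no knowledge of the transition model, the other rewards, the graph, or the number of agents. The adversary records the corrections that consensus makes to its parameters and occasionally sends them back with the opposite sign. Similar bookkeeping appears in error feedback \cite{seide} and in integral feedback for distributed optimization \cite{wang}. Amplifying a message to overcome averaging \cite{bagdasaryan} and canceling the other participants' updates \cite{farhadkhani} are known attacks on federated learning. The main difficulty here is that the critics need be neither convergent nor bounded, so the usual two-timescale argument does not apply.

Section~2 describes the decision process and the objectives. Section~3 contains the assumptions, the attack, and the analysis. Section~4 works out an example.

\paragraph*{Notation}
For a sequence $\nu$ and an integer interval $\I=[k,t)$, the \emph{$\nu$-length} of $\I$ is $\nu(\I)=\nu[k,t)=\sum_{j\in\I}\nu_j$. The vector of ones is $\one$, and $\|\cdot\|$ is the Euclidean or spectral norm. For an array $X$ with rows $X^1,\dots,X^N$, put $|X|=\max_i\|X^i\|$, $\osc X=\max_{i,l}\|X^i-X^l\|$, and $X_\perp=(I-\one\one^T/N)X$. A row-stochastic matrix $C$ satisfies $|CX|\le|X|$ and $\osc(CX)\le\delta(C)\osc X$, where $\delta(C)\le1$ is half the largest $\ell_1$ distance between two of its rows. The letters $c>0$ and $K<\infty$ denote constants that may change between lines. Unless we say otherwise, $K$ may depend on the sample path.

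\section{Background}

\subsection{Networked Markov decision process}
The agents $\N=\{1,\dots,N\}$, $N\ge2$, share a finite state space $\mathcal S$ and have finite action sets. The joint action $a$ is drawn from $\pi(a|s;\theta)=\prod_i\pi^i(a^i|s;\theta^i)$, and the next state from $P(\cdot|s,a)$. In round $t$, every agent observes $Y_t=(s_t,a_t,s_{t+1})$, and agent $i$ privately receives the reward $r^i(Y_t)$. Messages are combined using a random matrix $C_t=[c_t(i,l)]$ supported on the communication graph. We write $C[k,t)=C_{t-1}\cdots C_k$.

Let $\F_t$ be the history before $a_t$ is drawn. Given $\F_t$, the pair $(a_t,s_{t+1})$ has the law just described with parameter $\theta_t$. Let $\F_t^+$ also include $Y_t$ and the messages of round $t$. Initial parameters are deterministic.

\subsection{Objective}
Agent $1$ is the adversary, and $\N^+=\{2,\dots,N\}$ is the set of cooperative agents. Let $p$ be the probability vector in Assumption~\ref{as:net} below, and put
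\[
r^+=\sum_ip_ir^i,\qquad r^-=r^1,\qquad
J^\pm(\theta)=\E\Big[\sum_{t\ge0}\gamma^tr^\pm(Y_t)\Big],\quad\gamma\in[0,1).
\]
The network is meant to optimize $J^+$, which is the team-average return when $p=\one/N$. The adversary wants it to optimize $J^-$. The function $r^1$ may be the adversary's true reward or any reward it chooses.

\section{Multi-agent actor-critic algorithm under sparse attacks}

\subsection{Assumptions}

\begin{assumption}\label{as:pol}
Each $\pi^i(a^i|s;\theta^i)$ is positive and continuously differentiable in $\theta^i$. For every $\theta$, the state transition matrix $P_\theta$ is irreducible and aperiodic.
\end{assumption}

\begin{assumption}
The parameter $\theta^i$ lies in a compact convex set $\Theta^i$, with Euclidean projection $\Gamma^i$. We write $\Gamma$ for the projection onto $\Theta=\prod_i\Theta^i$.
\end{assumption}

\begin{assumption}
Rewards and values are approximated by $\lambda^Tf(s,a)$ and $v^T\varphi(s)$. Both feature matrices have full column rank.
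\end{assumption}

\begin{assumption}\label{as:net}
Each $C_t$ is row stochastic. There are $\sigma<1$ and a probability vector $p$ with $p_1>0$ such that
\[
\big\|\E[C_t^T(I-\one\one^T/N)C_t\mid\F_t^+]\big\|\le\sigma,\qquad p^T\E[C_t\mid\F_t^+]=p^T.
\]
\end{assumption}

\begin{assumption}\label{as:step}
The step sizes are positive and deterministic, with $\sum\alpha_t=\sum\beta_t=\infty$, $\sum\alpha_t^2<\infty$, $\alpha_{t+1}/\alpha_t\to1$, and $\rho_t:=\beta_t/\alpha_t\to0$.
\end{assumption}

\begin{assumption}\label{as:ratio}
The ratio satisfies $0\le\rho_t-\rho_{t+1}=o(\beta_t)$.
\end{assumption}

Assumptions~\ref{as:pol}--\ref{as:step} follow \cite{zhang,figura}. We make convexity explicit and state the conditions on $C_t$ given the past, which changes nothing for independently drawn matrices. Assumption~\ref{as:ratio} is additional and is used only for the policy. It holds whenever $\alpha_t\propto(t+t_0)^{-a}$ and $\beta_t\propto(t+t_0)^{-b}$ with $1/2<a<b\le1$.

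We call the network \emph{conservative} if $p^TC_t=p^T$ almost surely. This covers doubly stochastic matrices ($p=\one/N$) and constant matrices. It also covers the matrices of \cite{figura}, for which $c_t(1,1)=1$ and $p=(1,0,\dots,0)^T$.

\subsection{MARL algorithm and the attack}
Agent $i$ holds the vector $z^i_t=(\lambda^i_t,v^i_t)$, which we call its critic. For $Y=(s,a,s')$, define
\begin{gather*}
A(Y)=\begin{bmatrix}-f(s,a)f(s,a)^T&0\\0&\varphi(s)(\gamma\varphi(s')-\varphi(s))^T\end{bmatrix},\qquad
b^i(Y)=r^i(Y)\begin{bmatrix}f(s,a)\\ \varphi(s)\end{bmatrix},\\
G^i(\theta,Y)=\nabla_{\theta^i}\log\pi^i(a^i|s;\theta^i)\begin{bmatrix}f(s,a)\\ \gamma\varphi(s')-\varphi(s)\end{bmatrix}^T,
\end{gather*}
and define $b^\pm$ in the same way from $r^\pm$. A subscript $t$ on these functions means evaluation at $(\theta_t,Y_t)$. The algorithm of \cite{zhang}, in the discounted form of \cite{figura}, is
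\begin{align}
\tilde z^i_t&=(I+\alpha_tA_t)z^i_t+\alpha_tb^i_t,\qquad z^i_{t+1}=\sum_lc_t(i,l)\tilde z^l_t,\label{critic}\\
\theta^i_{t+1}&=\Gamma^i(\theta^i_t+\beta_tG^i_tz^i_t).\label{actor}
\end{align}
The policy is \emph{frozen} if \eqref{actor} is replaced by $\theta_t\equiv\theta$.

For $x=(\lambda,v)$, the arithmetic-geometric mean inequality gives
\begin{equation}\label{drift}
x^TA(Y)x\le-(\lambda^Tf(s,a))^2-(1-\gamma)(v^T\varphi(s))^2+\tfrac\gamma2\big[(v^T\varphi(s'))^2-(v^T\varphi(s))^2\big].
\end{equation}
Let a bar denote expectation under the stationary law of $Y$ for a given $\theta$. The last bracket has mean zero, so $\bar A(\theta)$ is invertible. We may therefore define the continuous functions
\[
z^\pm(\theta)=-\bar A(\theta)^{-1}\bar b^\pm(\theta),\qquad H^\pm(\theta)=\big(\bar G^i(\theta)z^\pm(\theta)\big)_{i\in\N}.
\]
Here $z^+$ is the team's fixed point, and $z^-$ is the adversary's fixed point from \cite[Theorem~1]{figura}.

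\paragraph*{General attacks}
An attack has a schedule $\T=\{\tau_1<\tau_2<\cdots\}$. At $t\in\T$, each agent $i$, including agent $1$, uses a message $m^i_t$ in place of $\tilde z^1_t$ in its consensus step. Nothing else changes. Thus
\begin{equation}\label{general}
z_{t+1}=C_t\tilde z_t+u_t,\qquad u^i_t=c_t(i,1)(m^i_t-\tilde z^1_t)\ \text{ on }\T,\qquad u_t=0\ \text{ off }\T.
\end{equation}
The schedule and the messages may depend on the model and on the entire past.

\paragraph*{The ledger attack}
Choose the weights $\omega_t\equiv1$ or $\omega_t=\rho_t$. The adversary stores one extra vector $Q_t$, with $Q_0=0$, and sends the same message to everyone:
\begin{equation}\label{ledger}
m^i_t=\tilde z^1_t-Q_t/\omega_{t+1}\quad(t\in\T),\qquad
Q_{t+1}=Q_t+\omega_{t+1}(z^1_{t+1}-\tilde z^1_t)\quad(t\ge0).
\end{equation}

\paragraph*{Schedules}
Let $\nu$ be $\alpha$ or $\beta$. A schedule is \emph{$\nu$-dense} if it is infinite and $\nu[\tau_k,\tau_{k+1})\to0$. It is \emph{$\nu$-admissible} if one of the following holds:
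\begin{enumerate}
\item[(S1)] the network is conservative and $\T$ is almost surely $\nu$-dense;
\item[(S2)] $\T$ is deterministic and infinite, and $\sum_k\nu[\tau_k,\tau_{k+1})^d<\infty$ for some integer $d\ge3$.
\end{enumerate}

\begin{remark}
Let $n(T)$ count the attack times before $T$. A $\nu$-dense schedule has $n(T)/\nu[0,T)\to\infty$, because $\nu[0,T)\le K+\sum_{k\le n(T)}\nu[\tau_k,\tau_{k+1})$. This divergence can be arbitrarily slow. Given a positive function $h\uparrow\infty$, let $\tau_{k+1}$ be the first $t$ with $\nu[\tau_k,t)\ge1/h(\tau_k)$. The schedule is $\nu$-dense, and $n(T)\le1+h(T)\nu[0,T)$. Using the threshold $k^{-\eta/(1+\eta)}$ instead gives (S2) with $n(T)=O(\nu[0,T)^{1+\eta})$, for any $\eta>0$.
\end{remark}

\subsection{Convergence analysis}
We treat the critics first and the actors second.

\begin{theorem}\label{th:critic}
Let Assumptions~\ref{as:pol}--\ref{as:step} hold, with the policy either frozen or updated by \eqref{actor}.
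\begin{enumerate}
\item[(a)] If $\T$ is $\alpha$-admissible, then under the ledger attack with $\omega_t\equiv1$ we have $z^i_t-z^-(\theta_t)\to0$ almost surely, for all $i\in\N$.
\item[(b)] Consider any attack on a conservative network. Almost surely, if $\T$ is not $\alpha$-dense, $\theta_t\to\theta^*$, and $z^i_t\to z^*$ for all $i\in\N^+$, then $z^*=z^+(\theta^*)$.
\end{enumerate}
\end{theorem}

Hence, on a conservative network with a frozen policy and $z^-(\theta)\ne z^+(\theta)$, the critics can be driven to $z^-(\theta)$ if and only if $\T$ is $\alpha$-dense. If $c_t(1,1)=1$, then $Q_t\equiv0$, and part (a) with $\T$ equal to all rounds recovers \cite[Theorem~1]{figura}.

The proof has three steps:
\begin{enumerate}
\item Lemmas~\ref{l:stab}--\ref{l:track} give stability and averaging without assuming bounded critics.
\item Lemma~\ref{l:ledger} shows that the ledger and the weighted disagreement vanish.
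\item Lemma~\ref{l:error} compares the adversary's critic with the one it would compute alone.
\end{enumerate}
The first step adapts standard tools. Trajectory-wise TD estimates go back to \cite{schapire}, and the Poisson equation method is from \cite{bmp}. All lemmas hold almost surely. Put $\Pi(t,k)=(I+\alpha_{t-1}A_{t-1})\cdots(I+\alpha_kA_k)$.

\begin{lemma}\label{l:stab}
There are $c,\ell_0,\mu>0$ such that the following holds under any attack. For each $\ell\in(0,\ell_0]$ and all large $k$, we have $\|\Pi(t,k)\|\le1-c\ell$ whenever $\alpha[k,t)\in[\ell,2\ell]$. Moreover, $\|\Pi(t,k)\|\le Ke^{-\mu\alpha[k,t)}$ for all $k\le t$.
\end{lemma}

\begin{proof}
The policies are bounded below on $\Theta$, so all $P_\theta$ dominate a fixed multiple of one primitive matrix. Hence there is $n_0$ such that $\Pr((s_j,a_j)=(s,a)\mid\F_{j-n_0})\ge c$ for all $(s,a)$ and $j\ge n_0$. Along each residue class modulo $n_0+1$, the indicator of this event minus its conditional probability is a bounded martingale difference sequence. Its $\alpha$-weighted series converges. Thus, on an interval $[k,t)$ as in the statement, the visits to each pair $(s,a)$ have total $\alpha$-weight at least $c\ell-o(1)$.

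Sum \eqref{drift} over the interval with weights $\alpha_j$, for a unit vector $x$. The bracket contributes $o(1)$, by summation by parts and $|\alpha_{j+1}-\alpha_j|=o(\alpha_j)$. By full rank, the other terms contribute at most $-c\ell+o(1)$. Since $\Pi(t,k)=I+\sum_j\alpha_jA_j+O(\ell^2)$, we obtain $\|\Pi(t,k)x\|^2\le1-2c\ell+O(\ell^2)+o(1)$ uniformly in $x$. This proves the first claim. The second follows by cutting $[k,t)$ into such intervals with $\ell=\ell_0$.
\end{proof}

We will often use that $\sum_{k<t}\alpha_ke^{-\mu\alpha[k,t)}$ and $\sum_{t\ge k}\alpha_te^{-\mu\alpha[k,t)}$ are uniformly bounded. We also need an identity. If $e_{j+1}=(I+D_j)e_j+Z_{j+1}-Z_j$ and $\Psi(t,k)=(I+D_{t-1})\cdots(I+D_k)$, then
\begin{equation}\label{parts}
e_t=\Psi(t,k)e_k+(Z_t-Z_k)+\sum_{j=k}^{t-1}\Psi(t,j+1)D_j(Z_j-Z_k).
\end{equation}
It follows by unrolling the recursion for $e_j-(Z_j-Z_k)$.

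\begin{lemma}\label{l:avg}
Let $g(\theta,Y)$ be matrix valued and continuous in $\theta$, and let $x_t$ be $\F_t$-measurable scalars or vectors. On the event that $\theta_{t+1}-\theta_t\to0$ and $\sum\|x_t\|^2<\infty$,
\[
\Big\|\sum_{t\in\I}\big(g(\theta_t,Y_t)-\bar g(\theta_t)\big)x_t\Big\|\le o(1)\Big(1+\sum_{t\in\I}\|x_t\|\Big)+K\sum_{t\in\I}\|x_{t+1}-x_t\|,
\]
uniformly over intervals $\I$ as $\min\I\to\infty$.
\end{lemma}

\begin{proof}
The fundamental matrix of $P_\theta$ gives a solution $h$, continuous in $\theta$, of
\[
h(\theta,s)-\sum_{s'}P_\theta(s'|s)h(\theta,s')=\E_\theta[g(\theta,Y)\mid s]-\bar g(\theta).
\]
Then $M_t=g(\theta_t,Y_t)-\bar g(\theta_t)+h(\theta_t,s_{t+1})-h(\theta_t,s_t)$ is a bounded martingale difference, so $\sum M_tx_t$ converges on the event. With $h_t=h(\theta_t,s_t)$, the $t$-th summand in the statement equals
\[
M_tx_t+(h_tx_t-h_{t+1}x_{t+1})+h_{t+1}(x_{t+1}-x_t)+\big(h_{t+1}-h(\theta_t,s_{t+1})\big)x_t.
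\]
The second term telescopes, and $x_t\to0$. The last term is $o(\|x_t\|)$ by uniform continuity.
\end{proof}

We introduce two comparison processes, driven by the $Y_t$ and $C_t$ of the attacked run. The array $\hat z_t$ obeys \eqref{critic} without falsified messages, with $\hat z_0=z_0$. The vector $y_t$ obeys
\[
y_{t+1}=(I+\alpha_tA_t)y_t+\alpha_tb^1_t,\qquad y_0=z^1_0.
\]
Mixing the rows of an array commutes with applying $I+\alpha_tA_t$ to every row. By Lemma~\ref{l:stab}, $\hat z_t$ and $y_t$ are therefore bounded, and $\zeta_t=z_t-\hat z_t$ satisfies
\begin{equation}\label{zeta}
|\zeta_t|\le Ke^{-\mu\alpha[k,t)}|\zeta_k|+K\sum_{k\le\tau<t}e^{-\mu\alpha[\tau,t)}|u_\tau|,\qquad\zeta_0=0.
\end{equation}
Call $\{\theta_t\}$ \emph{slow} if $\sup\{\|\theta_t-\theta_k\|:t\ge k,\ \alpha[k,t)\le1\}\to0$ as $k\to\infty$. This holds if $\theta_t$ converges or if $\theta_{t+1}-\theta_t=o(\alpha_t)$.

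\begin{lemma}\label{l:track}
On the event that $\{\theta_t\}$ is slow, $y_t-z^-(\theta_t)\to0$ and $\hat z^i_t-z^+(\theta_t)\to0$ for all $i$.
\end{lemma}

\begin{proof}
In the Frobenius norm, and with deterministic $K$, Assumption~\ref{as:net} gives
\[
\E\|\hat z_{\perp,t+1}\|_F^2\le\sigma\,\E\big((1+K\alpha_t)\|\hat z_{\perp,t}\|_F+K\alpha_t\big)^2\le\tfrac{1+\sigma}2\,\E\|\hat z_{\perp,t}\|_F^2+K\alpha_t^2
\]
for large $t$. Thus $\sum\E\|\hat z_{\perp,t}\|_F^2<\infty$ and $\hat z_{\perp,t}\to0$. The average $x_t=\sum_ip_i\hat z^i_t$ satisfies $x_{t+1}=(I+\alpha_tA_t)x_t+\alpha_tb^+_t+\xi_t$, where $\xi_t$ is obtained by applying $p^TC_t-p^T$ to the locally updated array. This row vector has conditional mean zero and annihilates $\one$. So $\xi_t$ is a martingale difference with $\sum\E\|\xi_t\|^2<\infty$, and $\sum\xi_t$ converges.

Fix $R$. For large $t$, choose $k$ with $\alpha[k,t)\in[R,R+1]$, and put $e_j=x_j-z^+(\theta_k)$. Then
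\[
e_{j+1}=(I+\alpha_jA_j)e_j+\alpha_j\big(A_jz^+(\theta_k)+b^+_j\big)+\xi_j.
\]
Slowness gives $\bar A(\theta_j)z^+(\theta_k)+\bar b^+(\theta_j)=o(1)$ on $[k,t)$. By Lemma~\ref{l:avg}, applied to $A$ and $b^+$ with weights $\alpha_j$, the partial sums of the forcing terms over $[k,t)$ are $o(1)$. Now \eqref{parts} and Lemma~\ref{l:stab} give $\|x_t-z^+(\theta_t)\|\le Ke^{-\mu R}+o(1)$, with $K$ independent of $R$. Let $R\to\infty$. The proof for $y_t$ is the same, with $\xi_t=0$.
\end{proof}

We turn to the ledger attack and treat both choices of $\omega$ together, imposing Assumption~\ref{as:ratio} when $\omega=\rho$. Put $\nu_t=\omega_t\alpha_t$, so that $\nu$ is $\alpha$ or $\beta$. Define
\[
X^i_t=Q_t+\omega_t(z^i_t-z^1_t),\qquad D_t=\frac{\omega_{t+1}}{\omega_t}(I+\alpha_tA_t)-I=\alpha_tA_t+o(\alpha_t).
\]
By \eqref{ledger}, $X^i_{t+1}=Q_t+\omega_{t+1}(z^i_{t+1}-\tilde z^1_t)$. The affine map $x\mapsto Q_t+\omega_{t+1}(x-\tilde z^1_t)$ sends the falsified message to $0$. It sends $\tilde z^l_t$ to $X^l_t+\Xi^l_t$, where
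\[
\Xi^l_t=D_t(X^l_t-X^1_t)+\omega_{t+1}\alpha_t(b^l_t-b^1_t).
\]
Let $\Lambda_t=\operatorname{diag}(0,1,\dots,1)$ for $t\in\T$, and $\Lambda_t=I$ otherwise. We obtain, with deterministic $K$,
\begin{equation}\label{X}
X_{t+1}=C_t\Lambda_t(X_t+\Xi_t),\qquad|\Xi_t|\le K(\alpha_t\osc X_t+\nu_t).
\end{equation}
In this bound $\alpha_t$ multiplies only the disagreement, which dies out quickly between attacks. This is what allows gaps of unbounded $\alpha$-length when $\nu=\beta$.

Partition time into deterministic \emph{blocks} $[t_n,t_{n+1})$, where $t_0=0$ and $t_{n+1}$ is the first $t$ with $(t-t_n)\alpha[t_n,t)\ge1$. Put
\[
L_n=t_{n+1}-t_n,\quad\epsilon_n=\alpha[t_n,t_{n+1}),\quad\bar\nu_n=\nu[t_n,t_{n+1}),\quad\delta_n=\delta(C[t_n,t_{n+1})).
\]
The Cauchy--Schwarz inequality gives $L_n^{-3}\le\sum_{t_n\le t<t_{n+1}}\alpha_t^2$, so $\sum L_n^{-3}<\infty$. By minimality, $\epsilon_n\le1/(L_n-1)+\alpha_{t_{n+1}-1}$ for large $n$. Applying Assumption~\ref{as:net} to each column of the block product bounds $\delta_n$. Since $\sum\sigma^{L_n}<\infty$, we get
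\begin{equation}\label{blocks}
\sum_n\epsilon_n^3<\infty,\qquad\E[\delta_n^2\mid\F_{t_n}]\le K\sigma^{L_n},\qquad\delta_n\to0,
\end{equation}
with deterministic $K$. Finally, let $S_n=\max\{\|X^i_t-X^1_{t_n}\|:i\in\N,\ t_n\le t\le t_{n+1}\}$.

\begin{lemma}\label{l:ledger}
If $\T$ is $\nu$-admissible, then $X_t\to0$, and for all intervals $\I$,
\begin{equation}\label{Ssum}
\sum_{n:\ [t_n,t_{n+1})\cap\I\ne\emptyset}S_n\le K(1+\nu(\I)).
\end{equation}
If also $\alpha[\tau_k,\tau_{k+1})\to\infty$, then $\sum_{\tau\in\T\cap\I}\|Q_\tau\|\le K(1+\nu(\I))$.
\end{lemma}

\begin{proof}
Call a block \emph{quiet} if it contains no attack time. Starting from the first attack, group the blocks into consecutive \emph{cycles}. A cycle consists of a block with an attack, the next block, and all quiet blocks that immediately follow these two. Let $x_k$ be the value of $|X_t|$ at the start of cycle $k$, and let $g_k$ be the $\nu$-length of the cycle. The trailing quiet blocks lie in a single gap of $\T$, and this gap differs from cycle to cycle. Hence $g_k\to0$, and under (S2) also $\sum g_k^d<\infty$ by \eqref{blocks}. The constants in Steps 1--3 are deterministic.

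\emph{Step 1: a quiet block.} Put $w_n=\osc X_{t_n}$. On a quiet block, $\osc X_{t+1}\le\osc X_t+2|\Xi_t|$, so Gronwall's inequality gives $\osc X_t\le K(w_n+\bar\nu_n)$. Summing the bound in \eqref{X}, we get $|X_t-C[t_n,t)X_{t_n}|\le K(\epsilon_nw_n+\bar\nu_n)$ for $t_n\le t\le t_{n+1}$. Therefore
\begin{equation}\label{quiet}
\begin{gathered}
w_{n+1}\le(\delta_n+K\epsilon_n)w_n+K\bar\nu_n,\qquad S_n\le K(w_n+\bar\nu_n),\\
|X_{t_{n+1}}|\le|X_{t_n}|+K(\epsilon_nw_n+\bar\nu_n).
\end{gathered}
\end{equation}

\emph{Step 2: the first two blocks of a cycle.} Let cycle $k$ begin with block $n$, let $\tau$ be its first attack time, and put $\epsilon^*_n=\sup_{l\ge n}\epsilon_l$. Since $|X_{t+1}|\le(1+K\alpha_t)|X_t|+K\nu_t$, we have $|X_t|\le K(x_k+g_k)$ on $[t_n,t_{n+2}]$. The terms $|\Xi_t|$ in these two blocks thus sum to at most $K(\epsilon_n^*x_k+g_k)$.

The product of the matrices $C_t\Lambda_t$ over the two blocks is nonnegative and entrywise at most $C[\tau,t_{n+2})\Lambda_\tau C[t_n,\tau)$. Its row sums are therefore at most $1-\kappa_k$, where $\kappa_k$ is the smallest entry in the first column of $C[\tau,t_{n+2})$. So $|X_{t_{n+2}}|\le(1-\kappa_k+K\epsilon_n^*)x_k+Kg_k$. The entries of that column differ by at most $\delta_{n+1}$, which gives
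\begin{equation}\label{kappa}
\kappa_k\ge\big(p^TC[\tau,t_{n+2})\big)_1-\delta_{n+1}.
\end{equation}

\emph{Step 3: a whole cycle.} Eventually $\delta_l+K\epsilon_l\le1/2$. By \eqref{quiet}, the $w_l$ of the trailing blocks then sum to at most $K(x_k+g_k)$. For all large $k$, it follows that
\begin{gather}
x_{k+1}\le q_kx_k+Kg_k,\qquad q_k:=1-\kappa_k+K\epsilon^*_n,\label{rec}\\
\max_{t\text{ in cycle }k}|X_t|+\sum_{l\text{ in cycle }k}S_l\le K(x_k+g_k).\label{cyc}
\end{gather}
We claim that, for all $k'\le k''$,
\begin{equation}\label{claim}
x_k\to0,\qquad\sum_{k=k'}^{k''}x_k\le K\Big(1+\sum_{k=k'}^{k''}g_k\Big).
\end{equation}
Since $g_k$ is bounded, \eqref{cyc} and \eqref{claim} give $X_t\to0$ and \eqref{Ssum}. If the $\alpha$-gaps diverge, every late cycle contains exactly one attack time. The last assertion then follows too, because $Q_\tau=X^1_\tau$.

\emph{Step 4: proof of \eqref{claim}.} Under (S1), \eqref{kappa} gives $\kappa_k\ge p_1-o(1)$. So $q_k\le1-p_1/2$ eventually, and \eqref{claim} follows by iterating and by summing \eqref{rec}.

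Under (S2), the cycles are deterministic. Let $\mathcal H_k$ be the history at the start of cycle $k$. The process $p^TC[\tau,t)$ is a martingale in $t$. By \eqref{blocks} and \eqref{kappa}, $\E[\kappa_k|\mathcal H_k]\ge p_1/2$ beyond a deterministic index. Since $q_k^{2d}\le1-\kappa_k+O(\epsilon^*_n)$, there are deterministic $c,k_0$ with $\E[q_k^{2d}|\mathcal H_k]\le(1-c)^{2d}$ and $g_k\le1$ for $k\ge k_0$. Jensen's inequality gives $\E[q_k|\mathcal H_k]\le1-c$.

Define $x'_{k_0}=1$ and $x'_{k+1}=q_kx'_k+g_k$. By \eqref{rec} and induction, $x_k\le Kx'_k$ for a finite random $K$, so it suffices to prove \eqref{claim} for $x'$. The norms $\chi_k=\|x'_k\|_{L^{2d}}$ satisfy $\chi_{k+1}\le(1-c)\chi_k+g_k$. Hence $\sum\chi_k^d<\infty$, so $\sum\E(x'_k)^{2d}<\infty$ and $x'_k\to0$.

Split the indices into consecutive groups $\mathcal J$ with $\sum_{\mathcal J}g_k\in[1,2]$. Summing the two recursions gives $\sum_{\mathcal J}\chi_k=O(1)$ and
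\[
c\sum_{\mathcal J}x'_k\le x'_{\min\mathcal J}+2+M_{\mathcal J},\qquad M_{\mathcal J}=\sum_{\mathcal J}\big(q_k-\E[q_k|\mathcal H_k]\big)x'_k.
\]
The inequalities of Burkholder and Minkowski give
\[
\E|M_{\mathcal J}|^{2d}=O\Big(\big(\textstyle\sum_{\mathcal J}\chi_k^2\big)^d\Big)=O\big(\max_{\mathcal J}\chi_k^d\big),
\]
which is summable over the groups. Thus $M_{\mathcal J}\to0$, the group sums of $x'$ are bounded, and \eqref{claim} follows.
\end{proof}

\begin{lemma}\label{l:error}
Let $\T$ be $\nu$-admissible and put $E_t=\omega_t(z^1_t-y_t)$. Then $E_t\to0$. Moreover, uniformly over intervals $\I$ as $\min\I\to\infty$,
\begin{equation}\label{Esum}
\sum_{t\in\I}\alpha_t\|E_t\|\le K(1+\nu(\I)),\qquad
\sum_{t\in\I}\alpha_t\big(\osc X_t+\|Q_{t+1}-Q_t\|\big)\le o(1)(1+\nu(\I)).
\end{equation}
\end{lemma}

\begin{proof}
Since $\tilde z^1_t-y_{t+1}=(I+\alpha_tA_t)(z^1_t-y_t)$, the definition \eqref{ledger} gives
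\begin{equation}\label{E}
E_{t+1}=(I+D_t)E_t+Q_{t+1}-Q_t.
\end{equation}
The transition matrices are $\Psi(t,k)=(\omega_t/\omega_k)\Pi(t,k)$. They obey the exponential bound of Lemma~\ref{l:stab}, because $\omega$ is nonincreasing. As $Q_t\to0$, identity \eqref{parts} with $k=0$ gives $E_t\to0$.

With $k=t_n$, the same identity gives $\|E_t-\Psi(t,t_n)E_{t_n}\|\le KS_n$ for $t_n\le t\le t_{n+1}$. Let $n'$ be the first block that meets $\I$. Iterating, we obtain for $t$ in block $n\ge n'$
\[
\|E_t\|\le Ke^{-\mu\alpha[t_{n'},t)}\|E_{t_{n'}}\|+K\sum_{l=n'}^ne^{-\mu\alpha[t_l,t)}S_l.
\]
Multiplying by $\alpha_t$, summing, and using \eqref{Ssum} proves the first bound. The second sum is at most $4\sum\epsilon_nS_n$ over the blocks that meet $\I$, and $\epsilon_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:critic}]
(a) With $\omega\equiv1$, Lemmas~\ref{l:ledger} and~\ref{l:error} give $z^i_t-y_t=X^i_t-X^1_t+E_t\to0$. The critics are thus bounded, so $\theta_{t+1}-\theta_t=O(\beta_t)=o(\alpha_t)$. Lemma~\ref{l:track} completes the proof.

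(b) By Lemma~\ref{l:track}, $\zeta^i_t\to e:=z^*-z^+(\theta^*)$ for $i\ne1$. Since $\T$ is not $\alpha$-dense, there are $\ell\in(0,\ell_0]$ and infinitely many $n$ with an attack-free interval $[t_n,t'_n)$ such that $\alpha[t_n,t'_n)\in[\ell,2\ell]$ and $t'_n\ge t_{n+1}$. Write $\zeta^1_{t_n}=e+e'_n$. For $t\in\{t_{n+1},t'_n\}$, the $(2,1)$ entry of $C[t_n,t)$ is within $\delta_n$ of $p_1$. Therefore
\[
e+o(1)=\zeta^2_t=\Pi(t,t_n)\big(e+(p_1+o(1))e'_n+o(1)\big).
\]
For $t=t_{n+1}$ we have $\Pi(t,t_n)\to I$, which forces $e'_n\to0$. For $t=t'_n$, Lemma~\ref{l:stab} then gives $\|e\|\le(1-c\ell)\|e\|$. Hence $e=0$.
\end{proof}

We now consider the actors. Let $N_\Theta(\theta)$ be the normal cone of $\Theta$ at $\theta$. The projected ODEs of the team and of the adversary are
\begin{equation}\label{ode}
\dot\theta\in H^\pm(\theta)-N_\Theta(\theta).
\end{equation}
The one with $H^-$ is the ODE of \cite[Theorem~2]{figura}. A point $\theta$ is a \emph{team equilibrium} if $H^+(\theta)\in N_\Theta(\theta)$.

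Interpolate the iterates linearly, placing $\theta_t$ at time $\beta[0,t)$. We say that the policy \emph{follows} an ODE if every sequence of shifts of this path, by times tending to infinity, has a subsequence that converges to a solution uniformly on compact intervals. This is the usual conclusion of the ODE method \cite{kushner,benaim}. It implies that $\theta_t$ converges to any compact set that attracts all solutions uniformly. We use this formulation because $H^-$ need not be a gradient, so convergence to a single point depends on further properties of the ODE.

\begin{theorem}\label{th:actor}
Let Assumptions~\ref{as:pol}--\ref{as:ratio} hold.
\begin{enumerate}
\item[(a)] If $\T$ is $\beta$-admissible, then under the ledger attack with $\omega_t=\rho_t$ the policy almost surely follows the adversary's ODE. The messages have norm $o(1/\rho_t)$.
\item[(b)] Consider any attack. Almost surely, if $\theta_t\to\theta^*$ and one of the following holds, then $\theta^*$ is a team equilibrium:
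\begin{enumerate}
\item[(i)] $\T$ is not $\beta$-dense, and $|m_\tau|\le\exp(o(1/\rho_\tau))$ along $\T$;
\item[(ii)] $\liminf_{T\to\infty}\sum_{t<T}\rho_t|u_t|\,/\,\beta[0,T)=0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For example, suppose that the network is conservative and that the adversary's ODE has a uniformly attracting point which is not a team equilibrium. Then messages of size $\exp(o(1/\rho_t))$ can drive the policy to that point if and only if $\T$ is $\beta$-dense.

By \emph{windows} we mean a sequence of intervals $\I$ with $\min\I\to\infty$ and $\beta(\I)\to R$ for some $R\in(0,\infty)$. A sequence $\xi_t$ is \emph{negligible} on the windows if $\sum_{\I}\|\xi_t\|=O(1)$ and its partial sums over $\I$ tend to zero uniformly. The next lemma uses a discrete form of Tanaka's estimate for reflected paths \cite{tanaka}.

\begin{lemma}\label{l:proj}
Let $\theta_{t+1}=\Gamma(\theta_t+\beta_tH(\theta_t)+\xi_t)$, where $H$ is continuous and $\xi_t$ is negligible on given windows. Along a subsequence, the interpolated paths on these windows converge uniformly to a solution of $\dot\theta\in H(\theta)-N_\Theta(\theta)$ on $[0,R]$.
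\end{lemma}

\begin{proof}
On a window starting at $k$, put $\theta'_k=\theta_k$, $\theta'_{t+1}=\Gamma(\theta'_t+\beta_tH(\theta_t))$, and $Z_t=\sum_{k\le j<t}\xi_j$. Let $\eta_t\in N_\Theta(\theta_{t+1})$ and $\eta'_t\in N_\Theta(\theta'_{t+1})$ be the vectors subtracted by the two projections. Their norms are at most $K\beta_t+\|\xi_t\|$. The difference $e_t=\theta_t-\theta'_t-Z_t$ satisfies $e_{t+1}-e_t=\eta'_t-\eta_t$. Monotonicity of the normal cone gives
\[
\|e_{t+1}\|^2-\|e_t\|^2\le2\langle e_{t+1},\eta'_t-\eta_t\rangle\le2\|Z_{t+1}\|\,\|\eta_t-\eta'_t\|.
\]
Summing shows that $\theta_t-\theta'_t\to0$ uniformly on the windows.

The interpolated paths of $\theta'$ are uniformly Lipschitz, so a subsequence converges to a Lipschitz path $x$. For each $w\in\Theta$,
\[
\|\theta'_{t+1}-w\|^2\le\|\theta'_t-w\|^2+2\beta_t\langle H(\theta_t),\theta'_t-w\rangle+K\beta_t^2.
\]
Sum over subintervals and pass to the limit. Wherever $x$ is differentiable, we obtain $\langle H(x)-\dot x,w-x\rangle\le0$ for all $w\in\Theta$, which is the required inclusion.
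\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:actor}]
(a) Fix any windows. We have $\beta_t(z^i_t-y_t)=\alpha_t(X^i_t-X^1_t+E_t)$, so
\[
\|\theta_{t+1}-\theta_t\|\le K\big(\beta_t+\alpha_t\osc X_t+\alpha_t\|E_t\|\big)=o(\alpha_t).
\]
Thus $\{\theta_t\}$ is slow, and by \eqref{Esum} its total variation on the windows is bounded. The same identity gives $|z_t|=o(1/\rho_t)$. Together with $Q_t\to0$, this proves the bound on the messages.

The actor error $\beta_tG^i_tz^i_t-\beta_t\bar G^i(\theta_t)z^-(\theta_t)$ equals
\[
\beta_t\big(G^i_t-\bar G^i(\theta_t)\big)z^-(\theta_t)+\beta_tG^i_t\big(y_t-z^-(\theta_t)\big)+\alpha_tG^i_t(X^i_t-X^1_t)+\alpha_tG^i_tE_t.
\]
By Lemma~\ref{l:proj} and a diagonal argument, it suffices to show that each term is negligible. For the first, apply Lemma~\ref{l:avg} to $G^iz^-$ with weights $\beta_t$, noting that $\beta_{t+1}/\beta_t\to1$. For the second, use Lemma~\ref{l:track}. For the third, use \eqref{Esum}.

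The norms of the fourth term have bounded sums by \eqref{Esum}, so it remains to show cancellation. Put $B(\theta)=\bar G^i(\theta)\bar A(\theta)^{-1}$ and write
\begin{equation}\label{split}
\alpha_tG^i_tE_t=\big(G^i_t-B(\theta_t)A_t\big)\alpha_tE_t+B(\theta_t)\alpha_tA_tE_t.
\end{equation}
The function $G^i-BA$ has stationary mean zero. The weights $x_t=\alpha_tE_t$ are square summable, and \eqref{E} gives
\[
\|x_{t+1}-x_t\|\le o(\alpha_t)\|E_t\|+K\alpha_t\|Q_{t+1}-Q_t\|.
\]
By \eqref{Esum} and Lemma~\ref{l:avg}, the first part of \eqref{split} is negligible.

For the second part, put $W_t=E_t-Q_t$. Then $W_t\to0$, and $W_{t+1}-W_t=D_tE_t$ by \eqref{E}. In particular, $W$ has bounded variation on the windows. Since $\alpha_tA_t=D_t+o(\alpha_t)$, it is enough to treat $B(\theta_t)(W_{t+1}-W_t)$. Given $\eta>0$, choose a Lipschitz function $B_\eta$ within $\eta$ of $B$ on $\Theta$. Replacing $B$ by $B_\eta$ changes the partial sums by at most $K\eta$. The sequence $B_\eta(\theta_t)$ has bounded variation on the windows and $W_t\to0$. By summation by parts, the partial sums of $B_\eta(\theta_t)(W_{t+1}-W_t)$ therefore tend to zero. Letting $\eta\to0$ proves (a).

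(b) We show in each case that there are windows on which
\begin{equation}\label{goal}
\sum_{t\in\I}\beta_t|\zeta_t|\to0.
\end{equation}
This suffices. Indeed, write $z^i_t=z^+(\theta_t)+(\hat z^i_t-z^+(\theta_t))+\zeta^i_t$. By Lemmas~\ref{l:avg} and~\ref{l:track} and by \eqref{goal}, the actor increments before projection differ negligibly from $\beta_tH^+(\theta_t)$. Lemma~\ref{l:proj} then shows that the constant path $\theta^*$ solves the team's ODE.

In case (i), with $\Lambda_t$ as in \eqref{X}, we have $z^i_{t+1}=(C_t\Lambda_t\tilde z_t)^i+c_t(i,1)m^i_t$ for $t\in\T$. Unroll the recursion to time $0$. The initial values and the rewards contribute a bounded amount, by Lemma~\ref{l:stab}. The vectors $\Pi(k,\tau+1)m^l_\tau$ enter $z^i_k$ with nonnegative weights of total at most one, because the weight given to a message is exactly the weight removed by $\Lambda_\tau$. Hence
\begin{equation}\label{max}
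|z_k|\le K+K\max_{\tau\in\T,\ \tau<k}e^{-\mu\alpha[\tau,k)}|m_\tau|.
\end{equation}
For some $\ell>0$, there are arbitrarily late attack-free intervals of $\beta$-length at least $3\ell$. In each, let $k$ be the first time at $\beta$-distance at least $\ell$ from its start. Since $\rho$ is nonincreasing, every earlier attack time satisfies $\alpha[\tau,k)\ge\ell/\rho_\tau$. By \eqref{max} and the size condition, $|z_k|$ and $|\zeta_k|$ are bounded along these times. On attack-free windows that start at $k$ and have $\beta$-length $\ell+o(1)$, inequality \eqref{zeta} gives $\sum\beta_t|\zeta_t|\le K\rho_k\to0$.

In case (ii), \eqref{zeta} and the monotonicity of $\rho$ give $\sum_{t<T}\beta_t|\zeta_t|\le K\sum_{\tau<T}\rho_\tau|u_\tau|$. This is $o(\beta[0,T))$ along a subsequence. The second half of $[0,T)$, measured in $\beta$-length, contains at least $\beta[0,T)/4$ disjoint intervals of $\beta$-length $1+o(1)$. Choosing the one with the smallest sum gives \eqref{goal}.
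\end{proof}

Our last result describes the critics when the attacks are frequent on the actor's timescale and rare on their own.

\begin{theorem}\label{th:hidden}
In the setting of Theorem~\ref{th:actor}(a), suppose that $\alpha[\tau_k,\tau_{k+1})\to\infty$. Then almost surely, for every $\eta>0$ and all windows,
\[
\sum_{t\in\I}\beta_t\,1\Big\{\max_i\|z^i_t-z^+(\theta_t)\|>\eta\Big\}\to0.
\]
Moreover, $\sum_{t<T}\rho_t|u_t|=O(\beta[0,T))$, which matches the lower bound of Theorem~\ref{th:actor}(b)(ii) in order.
\end{theorem}

\begin{proof}
We have $|u_\tau|\le\|Q_\tau\|/\rho_{\tau+1}$, so the second claim follows from Lemma~\ref{l:ledger}. For the first, by Lemma~\ref{l:track} and Markov's inequality, it suffices to prove $\sum_\I\beta_t|\zeta_t|^{1/2}\to0$. From \eqref{zeta}, subadditivity of the square root, and $\rho_t\le\rho_{\tau+1}$ for $\tau<t$,
\[
\beta_t|\zeta_t|^{1/2}\le K\sum_{\tau\in\T,\ \tau<t}\alpha_te^{-\mu\alpha[\tau,t)/2}\big(\rho_t\|Q_\tau\|\big)^{1/2}.
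\]
Sum over $t\in\I$, and put $k=\min\I$. Attack times before $k$ contribute at most $K\rho_k^{1/2}\sum_{\tau\in\T,\,\tau<k}e^{-\mu\alpha[\tau,k)/2}$. This tends to zero, since the $\alpha$-gaps are bounded below. By the Cauchy--Schwarz inequality, attack times in $\I$ contribute at most
\[
K\Big(\sum_{\tau\in\T\cap\I}\rho_\tau\Big)^{1/2}\Big(\sum_{\tau\in\T\cap\I}\|Q_\tau\|\Big)^{1/2}.
\]
The second factor is bounded by Lemma~\ref{l:ledger}. By Assumption~\ref{as:ratio}, $\rho$ changes by a factor $1+o(1)$ over intervals of bounded $\alpha$-length. As the $\alpha$-gaps diverge, it follows that $\rho_{\tau_l}=o(\beta[\tau_l,\tau_{l+1}))$. The gaps that start in $\I$ have total $\beta$-length at most $\beta(\I)+o(1)$. So the first factor tends to zero.
\end{proof}

\section{Example}
Consider one state, $\gamma=0$, two agents, and $C_t=\one\one^T/2$. The adversary has a single action. Agent $2$ chooses $a\in\{-1,1\}$ with probability $(1+a\theta)/2$, where $\theta\in[-1/2,1/2]$. Let $r^1=a$ and $r^2=-3a$, so that $r^+=-a$. Take $f=a$, $\varphi=1$, zero initial critics, $\alpha_t=(t+2)^{-2/3}$, and $\beta_t=(t+2)^{-1}$. The actor increment is
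\[
\beta_t\,\frac{\lambda_t-a_tv_t}{1+a_t\theta_t},
\]
with conditional mean $\beta_t\lambda_t$. Hence $H^+\equiv-1$ and $H^-\equiv1$. The only team equilibrium is the team optimum $\theta=-1/2$. The adversary's optimum is $\theta=1/2$.

Let $\tau_k=\lceil\exp(k/\log k)\rceil$ for large $k$. This schedule has $(1+o(1))\log T\log\log T$ attack times before $T$. Its $\beta$-gaps are asymptotic to $1/\log k$, and its $\alpha$-gaps diverge. By Theorem~\ref{th:actor}, the ledger attack gives $\theta_t\to1/2$ almost surely, which is the worst policy for the team. Yet Theorem~\ref{th:hidden}, applied to the windows $[T,2T)$, shows that $\lambda_t$ is within any given distance of the correct value $-1$ outside a set of rounds of density zero. By Theorem~\ref{th:actor}(b), no attack with $O(\log T)$ messages of size $\exp(o(t^{1/3}))$ achieves $\theta_t\to1/2$.

The example also shows that the size condition in Theorem~\ref{th:actor}(b)(i) is sharp. Take $\tau_k=2^k$, which is not $\beta$-dense. Let the adversary send a common message and alter only its $\lambda$ coordinate, so that
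\[
\lambda_{\tau_k+1}+1=3\prod_{\tau_k<t<\tau_{k+1}}(1-\alpha_t)^{-1}.
\]
Between attacks, $\lambda_{t+1}+1=(1-\alpha_t)(\lambda_t+1)$. Thus $\lambda_t\ge2$ after the first attack, while $|v_t|\le1$ always. Every later actor increment is at least $2\beta_t/3$, so $\theta_t\to1/2$. These messages have size $\exp(O(\tau_k^{1/3}))$. Hence $o(1/\rho_\tau)$ cannot be replaced by $O(1/\rho_\tau)$.

\section{Conclusion and future work}
We determined how often a single agent must deviate to take over the consensus-based actor-critic algorithm on a conservative network. The critic step sizes set the threshold for the critics, and the actor step sizes set the threshold for the policy. A slower actor is therefore captured with fewer falsified messages, and critics that are correct in almost every round do not certify the policy.

For networks that are conservative only in the mean, our upper and lower bounds on the number of messages differ by an arbitrarily small power, and the exact threshold is open. Our analysis is limited to linear critics and plain averaging. Sparse attacks on the policy need large messages, so it would be useful to find the corresponding thresholds under clipped or trimmed aggregation.

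\begin{thebibliography}{99}
\bibitem{zhang} K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Ba\c{s}ar, ``Fully decentralized multi-agent reinforcement learning with networked agents,'' in \emph{Proc. ICML}, 2018.
\bibitem{sundaram} S. Sundaram and B. Gharesifard, ``Distributed optimization under adversarial nodes,'' \emph{IEEE Trans. Automatic Control}, vol. 64, 2019.
\bibitem{figura} M. Figura, K. C. Kosaraju, and V. Gupta, ``Adversarial attacks in consensus-based multi-agent reinforcement learning,'' arXiv:2103.06967, 2021.
\bibitem{wu} Z. Wu, H. Shen, T. Chen, and Q. Ling, ``Byzantine-resilient decentralized TD learning with linear function approximation,'' arXiv:2009.11146, 2020.
\bibitem{figura2} M. Figura, Y. Lin, J. Liu, and V. Gupta, ``Resilient consensus-based multi-agent reinforcement learning with function approximation,'' arXiv:2111.06776, 2021.
\bibitem{hairi} Hairi, M. Fang, Z. Zhang, A. Velasquez, and J. Liu, ``On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks,'' in \emph{Proc. WiOpt}, 2024.
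\bibitem{lee} H. Lee and D. Panagou, ``Fully Byzantine-resilient multi-agent reinforcement learning,'' arXiv:2609.25701, 2026.
\bibitem{lin} Y. Lin, V. Gupta, and J. Liu, ``Finite-time error bounds for distributed linear stochastic approximation,'' arXiv:2111.12665, 2021.
\bibitem{aydin} S. Ayd{\i}n, O. E. Akg\"un, S. Gil, and A. Nedi\'c, ``Multi-agent resilient consensus under intermittent faulty and malicious transmissions,'' arXiv:2403.17907, 2024.
\bibitem{zheng} S. Zheng and S. Chen, ``When to intervene? State-aware sparse manipulation in federated reinforcement learning,'' arXiv:2610.11523, 2026.
\bibitem{seide} F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in \emph{Proc. Interspeech}, 2014.
\bibitem{wang} X. Wang, S. Mou, and B. D. O. Anderson, ``Consensus-based distributed optimization enhanced by integral feedback,'' arXiv:2111.09346, 2021.
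\bibitem{bagdasaryan} E. Bagdasaryan, A. Veit, Y. Hua, D. Estrin, and V. Shmatikov, ``How to backdoor federated learning,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{farhadkhani} S. Farhadkhani, R. Guerraoui, L.-N. Hoang, and O. Villemaud, ``An equivalence between data poisoning and Byzantine gradient attacks,'' arXiv:2202.08578, 2022.
\bibitem{schapire} R. E. Schapire and M. K. Warmuth, ``On the worst-case analysis of temporal-difference learning algorithms,'' \emph{Machine Learning}, vol. 22, 1996.
\bibitem{bmp} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{kushner} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem{benaim} M. Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.
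\bibitem{tanaka} H. Tanaka, ``Stochastic differential equations with reflecting boundary condition in convex regions,'' \emph{Hiroshima Math. J.}, vol. 9, 1979.
\end{thebibliography}
\end{document}
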